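# An Elementary Proof of the Donoho–Tanner Neighborliness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Project the standard simplex $T\subset\mathbb R^n$ to $\mathbb R^d$ by a uniform random orthoprojector $A$, where $\delta n\le d<n$ and $\delta\in(0,1)$ is fixed. Donoho and Tanner defined a proportion $\rho_N(\delta)>0$ and proved that for fixed $\rho<\rho_N(\delta)$, with probability tending to one, $AT$ has as many $\ell$-faces as $T$ for every $\ell\le\rho d$. Their argument combines the Affentranger–Schneider formula from integral geometry with uniform asymptotics for the angles of regular simplices.

We give a short self-contained proof with the same function $\rho_N$. We delete the coordinates of a Gaussian sample one at a time and examine the step at which a given face is lost. A supporting hyperplane, together with the independence of a Gaussian sample mean from its residuals, bounds the probability of that step in terms of two orthant probabilities. Each of these is estimated by one quadratic inequality. No integral geometry, Gaussian comparison theorem or Laplace method is needed. The proof also gives an explicit bound for all finite $d<n$, and weak neighborliness below the Vershik–Sporyshev threshold.

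**Key Words and Phrases:** Neighborly Polytopes. Gaussian Polytopes. Radon Partitions. Random Projections.

## 1 Introduction

Write $T=T^{n-1}$ for the convex hull of the standard basis of $\mathbb R^n$. By a *uniform random projection* we mean a $d\times n$ matrix $A$ distributed uniformly among those with orthonormal rows. Affentranger and Schneider [1] expressed the expected face numbers of $AT$ through the internal and external angles of $T$. Vershik and Sporyshev [17] found that, when $d$ is proportional to $n$, most low-dimensional faces of $T$ survive the projection. Donoho and Tanner [7] proved that all of them survive, up to a dimension that is an explicit proportion of $d$. This has consequences for finding sparse nonnegative solutions of linear systems [8]. Our purpose is to prove their theorem by elementary means.

### 1.1 Neighborliness

A polytope is *$k$-neighborly* if any $k$ or fewer of its vertices form the vertex set of a face. Let $f_\ell$ count faces of dimension $\ell$. An $\ell$-face is determined by any $\ell+1$ affinely independent vertices that it contains, so
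$$f_\ell(AT)\le\binom n{\ell+1}=f_\ell(T).\tag{1.1}$$
If every $k$ columns of $A$ span a $(k-1)$-face of $AT$, then these faces are simplices, and all smaller sets of columns span faces too. In that case $AT$ is $k$-neighborly and (1.1) is an equality for all $\ell<k$.

### 1.2 Asymptotic Analysis

The proportion $\rho_N$ and the exponent $\Psi_{net}$ below are those of [7]. Their definitions are recalled in Sections 2.3 and 3.

**Theorem 1 (Main Result; Donoho–Tanner).** *Fix $\delta\in(0,1)$ and $0\le\rho<\rho_N(\delta)$. There are $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$ and $\delta n\le d<n$, a uniform random projection $A:\mathbb R^n\to\mathbb R^d$ satisfies*
$$\operatorname{Prob}\{f_\ell(AT)=f_\ell(T),\ \ell=0,\dots,\lfloor\rho d\rfloor\}\ge1-e^{-\varepsilon n}.$$

We derive it from an inequality with no remainder terms.

**Theorem 2 (Finite Dimensions).** *For integers $1\le k\le d<n$ and a uniform random projection $A:\mathbb R^n\to\mathbb R^d$,*
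$$\operatorname{Prob}\{f_\ell(AT)\ne f_\ell(T)\text{ for some }\ell<k\}\le2\sum_{j=d+2}^n\sqrt{j/k}\;e^{\,n\Psi_{net}(j/n;\,k/n)}.$$

The same estimate yields the Vershik–Sporyshev theorem in the form given in [7, Theorem 2]. The proportion $\rho_{VS}$ is recalled in Section 4.

**Theorem 3 (Vershik–Sporyshev).** *Let $d/n\to\delta\in(0,1)$ and $\ell/d\to\rho<\rho_{VS}(\delta)$ as $n\to\infty$. Then a uniform random projection $A:\mathbb R^n\to\mathbb R^d$ satisfies $f_\ell(AT)=f_\ell(T)(1+o_P(1))$.*

We make no claim about what happens above either threshold.

### 1.3 Earlier Work

The proof in [7] imports three substantial results:

- the Affentranger–Schneider formula [1], which rests on the conic Crofton formula (see [2] for a combinatorial treatment of the latter);
- a complex integral representation of the internal angle, from Böröczky and Henk [5];
- uniform Laplace-type estimates, developed in Donoho's paper on the cross-polytope [6].

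Donoho and Tanner later obtained finite-dimensional bounds along the same route [9]. Amelunxen, Lotz, McCoy and Tropp [3] locate weak thresholds using the conic kinematic formula and concentration of intrinsic volumes. Stojnic [15] uses Gordon's Gaussian comparison theorem to bound strong thresholds from below, by means of different variational problems. In [16] he studies large deviations for a fixed support. Leroux [14] gives a short union-bound argument valid for very general distributions, but it requires $n<2d$ and reaches a smaller proportion.

Our proof uses none of the three imported results, and no comparison or concentration theorem in their place. The step we have not found elsewhere is the direct proof of the angle-sum inequality in Section 2.2. The inequality itself also follows from [1].

Several ingredients are borrowed. The first-moment strategy and the three exponents come from [6, 7, 17], and the passage to Gaussian samples from [4]. Wagner and Welzl [18] study convex hull probabilities by adding a coordinate and following a vertical line to the boundary, as we do in Lemma 2.1. The law of the Radon partition of a Gaussian sample, which we rederive, is given by Frick, Newman and Pegden [10]. Simplex angles are well known to be Gaussian orthant probabilities [12, 13], and the use of half-normal variables for the internal angle is from [6].

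### 1.4 Contents

Section 2 proves Theorems 1 and 2, using three short lemmas about the exponents. Section 3 proves those lemmas. Section 4 proves Theorem 3.

## 2 Random Projections of Simplices

### 2.1 Exact Equality from Exposed Sets

Let $G$ be a $d\times n$ matrix whose columns $X_1,\dots,X_n$ are independent standard Gaussian vectors. The matrix $A=(GG^{\mathsf T})^{-1/2}G$ has orthonormal rows, and its law is invariant under orthogonal maps of $\mathbb R^n$. Hence it is a uniform random projection. Since $AT$ is an invertible linear image of $GT=\operatorname{conv}\{X_1,\dots,X_n\}$, we may work with $GT$.

Call a nonempty proper subset $S\subset\{1,\dots,n\}$ *exposed* for points $x_1,\dots,x_n$ if
$$\operatorname{aff}\{x_i:i\in S\}\cap\operatorname{conv}\{x_i:i\notin S\}=\emptyset.$$
By separation, some affine function then vanishes at the points of $S$ and is negative at all the others. So $S$ spans a face of the convex hull; this is the usual face criterion [11, Section 3.1].

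For $1\le k\le d<n$, let $\Delta(k,d,n)$ be the expected number of $k$-element sets that are not exposed for $X_1,\dots,X_n$. Almost surely any $k$ of these points are affinely independent. Section 1.1 and Markov's inequality therefore give
$$\operatorname{Prob}\{f_\ell(AT)\ne f_\ell(T)\text{ for some }\ell<k\}\le\Delta(k,d,n).\tag{2.1}$$
A set that is not exposed remains so when further points are added. Thus
$$\Delta(k,d,n)\le\Delta(k,d,n_1),\qquad n\le n_1.\tag{2.2}$$

### 2.2 Angle Sums without Integral Geometry

We first describe how a face is lost when the dimension drops by one. For $x\in\mathbb R^{r+1}$, let $\hat x\in\mathbb R^r$ be $x$ without its last coordinate.

**Lemma 2.1** *Suppose $S$ is exposed for $x_1,\dots,x_n\in\mathbb R^{r+1}$ but not for $\hat x_1,\dots,\hat x_n$. Then there is a nonempty set of indices $B$, disjoint from $S$, with the following properties.*

*(i) There are numbers $(z_i)_{i\in S\cup B}$, positive on $B$, with $\sum z_i=0$ and $\sum z_i\hat x_i=0$.*

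*(ii) There are a unit vector $u$ and numbers $a>b$ with*
$$\langle u,x_i\rangle=a\ \ (i\in S),\qquad\langle u,x_i\rangle=b\ \ (i\in B),\qquad\langle u,x_i\rangle\le b\ \ (i\notin S\cup B).$$

*Proof.* Put $L=\operatorname{aff}\{x_i:i\in S\}$ and $K=\operatorname{conv}\{x_i:i\notin S\}$. The polyhedron $K-L=\{q-p:q\in K,\ p\in L\}$ misses the origin but meets the last coordinate axis. Let $w=q-p$ be its point on that axis nearest the origin.

Write $K-L$ as a finite intersection of half-spaces $\{x:\langle u,x\rangle\le c\}$ with $|u|=1$. Since $tw\notin K-L$ for $0\le t<1$, one of these half-spaces omits $tw$ for values $t<1$ arbitrarily close to $1$. For this half-space, $c=\langle u,w\rangle<0$.

The function $\langle u,\cdot\rangle$ is bounded below on the affine space $L$, so it equals a constant $a$ there. Its maximum on $K$ is $b=a+c<a$, attained at $q$. Write $q$ as a convex combination, with positive weights, of points $x_i$ indexed by a set $B$ disjoint from $S$. Each of these points also attains the maximum, which proves (ii). Writing $p$ as an affine combination of the points of $S$ turns $\hat q-\hat p=0$ into (i). $\square$

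Let $g_1,\dots,g_n$ be independent $N(0,1)$ variables, and put $\bar g_j=(g_1+\dots+g_j)/j$. For $1\le k<j\le n$ define
$$\beta_{k,j}=\operatorname{Prob}\{g_i>\bar g_j\text{ for all }k<i\le j\},\qquad\gamma_{j,n}=\operatorname{Prob}\{g_i<\bar g_j\text{ for all }j<i\le n\}.$$
These are the internal and external angles of regular simplices, although we do not use that fact.

**Lemma 2.2** *For $1\le k\le d<n$,*
$$\Delta(k,d,n)\le2\sum_{j=d+2}^n\binom nk\binom{n-k}{j-k}\beta_{k,j}\,\gamma_{j,n}.\tag{2.3}$$

*Proof.* Fix $S$ with $|S|=k$. Append independent Gaussian coordinates to the $X_i$ until they lie in $\mathbb R^{n-1}$. There they are almost surely affinely independent, so $S$ is exposed. If $S$ is not exposed in dimension $d$, then for some $r\in\{d,\dots,n-2\}$ it is exposed in dimension $r+1$ but not in dimension $r$. Hence (i) and (ii) hold for some $B$, where $x_i$ consists of the first $r+1$ coordinates of $X_i$.

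Now fix $r$ and $B$, and let $E$ be the event that (i) and (ii) hold. Put $J=S\cup B$ and $j=|J|$.

*The event $E$ is null unless $j=r+2$.* By (i), $j$ Gaussian points in $\mathbb R^r$ are affinely dependent. Almost surely this forces $j\ge r+2$. Next fix $i_0\in S$ and $i_1\in B$. By (ii), $u$ is orthogonal to the $j-2$ vectors
$$x_i-x_{i_0}\quad(i\in S\setminus\{i_0\}),\qquad x_i-x_{i_1}\quad(i\in B\setminus\{i_1\}).$$
These vectors have a joint density, so their span almost surely has dimension $\min(j-2,r+1)$. This forces $j\le r+2$. Assume from now on that $j=r+2$. The same vectors then determine $u$ up to sign, and the requirement $\langle u,x_{i_0}-x_{i_1}\rangle>0$ fixes the sign.

*Property (i) has probability $2\beta_{k,j}$.* The affine dependences $z$ of the $r+2$ points $(\hat x_i)_{i\in J}$ almost surely form a line in the hyperplane $\{z\in\mathbb R^J:\sum z_i=0\}$. The law of this line is invariant under the orthogonal maps of $\mathbb R^J$ that fix $(1,\dots,1)$, so it is uniform. The line spanned by $(g_i-\bar g_j)_{i\le j}$ is uniform for the same reason. Property (i) asks that one of the two directions of the line be positive in $j-k$ prescribed coordinates, which has probability $2\beta_{k,j}$.

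*Given (i), property (ii) has probability at most $\gamma_{j,n}$.* Let $\bar x$ be the mean of $(x_i)_{i\in J}$. Under (ii), $\langle u,\bar x\rangle$ lies strictly between $b$ and $a$, so
$$\langle u,x_i\rangle<\langle u,\bar x\rangle\qquad\text{for all }i\notin J.\tag{2.4}$$
Condition on the residuals $(x_i-\bar x)_{i\in J}$. They determine whether (i) holds, and they determine the only possible $u$. The vectors $\bar x$ and $(x_i)_{i\notin J}$ are independent of the residuals and of each other, being jointly Gaussian and uncorrelated. Conditionally, then, $\langle u,\bar x\rangle\sim N(0,1/j)$ and $\langle u,x_i\rangle\sim N(0,1)$ for $i\notin J$, all independent. So (2.4) has conditional probability $\gamma_{j,n}$.

Thus $\operatorname{Prob}(E)\le2\beta_{k,j}\gamma_{j,n}$. Summing over $S$, over $r=j-2$, and over the sets $B$ of size $j-k$ gives (2.3). $\square$

The Affentranger–Schneider formula says that (2.3) becomes an equality if only the terms with $j-d$ even are kept. The extra terms do not affect the threshold.

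### 2.3 Decay and Growth Exponents

For $0<\alpha\le\nu\le1$, with $0\log0=0$, put
$$\Psi_{com}(\nu;\alpha)=-\alpha\log\alpha-(\nu-\alpha)\log(\nu-\alpha)-(1-\nu)\log(1-\nu).$$
In [7] this is written $H(\alpha)+(1-\alpha)H\big(\frac{\nu-\alpha}{1-\alpha}\big)$, with $\alpha=\rho\delta$ and $H(p)=-p\log p-(1-p)\log(1-p)$.

Take $\alpha=k/n$ and $\nu=j/n$. In $n$ trials with outcome probabilities $(\alpha,\nu-\alpha,1-\nu)$, the counts $(k,j-k,n-j)$ occur with probability at most one. This says that
$$\binom nk\binom{n-k}{j-k}\le e^{n\Psi_{com}(\nu;\alpha)}.$$
Section 3 recalls the exponents $\Psi_{ext}$ and $\Psi_{int}$, and Lemmas 3.1 and 3.2 show that
$$\gamma_{j,n}\le e^{-n\Psi_{ext}(\nu)},\qquad\beta_{k,j}\le\sqrt{j/k}\;e^{-n\Psi_{int}(\nu;\alpha)}.$$
With $\Psi_{net}=\Psi_{com}-\Psi_{int}-\Psi_{ext}$, Lemma 2.2 now gives
$$\Delta(k,d,n)\le2\sum_{j=d+2}^n\sqrt{j/k}\;e^{\,n\Psi_{net}(j/n;\,k/n)}.\tag{2.5}$$
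Together with (2.1), this proves Theorem 2.

**Definition 1** ([7, Definition 1]) For $\delta\in(0,1)$, $\rho_N(\delta)$ is the supremum of those $\rho\in(0,1]$ for which $\Psi_{net}(\nu;\rho\delta)<0$ at every $\nu\in[\delta,1)$.

*Proof of Theorem 1.* Choose $\rho_1\in(\rho,1]$ satisfying the condition in Definition 1, and set $\alpha=\rho_1\delta$. By Lemma 3.3, $\Psi_{net}$ is continuous and $\Psi_{net}(1;\alpha)$ is negative too. By compactness there are $\varepsilon>0$ and $\eta\in(0,\alpha)$ such that
$$\Psi_{net}\le-2\varepsilon\quad\text{on }[\delta,1]\times[\alpha-\eta,\alpha].$$
Since $d$ may be much larger than $\delta n$, we add points. Put $n_1=\lfloor d/\delta\rfloor\ge n$ and $k=\lfloor\alpha n_1\rfloor$. Then $\delta n_1\le d<\delta(n_1+1)$. For all large $n$, uniformly in $d$, it follows that $\lfloor\rho d\rfloor<k\le d$ and $k/n_1\in[\alpha-\eta,\alpha]$. By (2.2) and (2.5), again for large $n$,
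$$\Delta(k,d,n)\le\Delta(k,d,n_1)\le2n_1^{3/2}e^{-2\varepsilon n_1}\le e^{-\varepsilon n}.$$
Now apply (2.1). $\square$

## 3 Properties of Exponents

### 3.1 Exponent for External Angle

Let $\Phi$ be the standard normal distribution function. For $\nu\in(0,1]$ put
$$\psi_\nu(x)=\nu x^2/2-(1-\nu)\log\Phi(x),\qquad\Psi_{ext}(\nu)=\min_{x\in\mathbb R}\psi_\nu(x).$$
The substitution $x\mapsto\sqrt2\,x$ turns this into the definition in [7, (3.5)].

**Lemma 3.1** *For $2\le j\le n$, $\ \gamma_{j,n}\le e^{-n\Psi_{ext}(j/n)}$.*

*Proof.* Let $\nu=j/n$ and let $x_\nu$ minimize $\psi_\nu$. Since $\log\Phi$ is concave, $\psi_\nu''\ge\nu$, and so $\psi_\nu(x)\ge\Psi_{ext}(\nu)+\nu(x-x_\nu)^2/2$. Conditioning on $\bar g_j\sim N(0,1/j)$ gives
$$\gamma_{j,n}=\mathbb E\,\Phi(\bar g_j)^{n-j}=\sqrt{\frac j{2\pi}}\int_{\mathbb R}e^{-n\psi_\nu(x)}\,dx\le e^{-n\Psi_{ext}(\nu)}.\qquad\square$$

### 3.2 Exponent for Internal Angle

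Let $Y=|g_1|$ and $\mu=\mathbb EY$. Let $\Lambda(s)=\log\mathbb Ee^{sY}$, and let $\Lambda^*(y)=\sup_s\,(sy-\Lambda(s))$. For $c\ge0$ and $0<\alpha\le\nu\le1$ put
$$\Xi(c)=\inf_{y>0}\big(cy^2/2+\Lambda^*(y)\big),\qquad\Psi_{int}(\nu;\alpha)=(\nu-\alpha)\Big[\log2+\Xi\Big(\frac{\nu-\alpha}\alpha\Big)\Big].$$
This is the definition in [7, Section 3.2], where $\Xi(\frac{\nu-\alpha}{\alpha})$ is written $\xi_\gamma(y_\gamma)$ with $\gamma=\alpha/\nu$.

**Lemma 3.2** *For $1\le k<j\le n$, $\ \beta_{k,j}\le\sqrt{j/k}\;e^{-n\Psi_{int}(j/n;\,k/n)}$.*

*Proof.* Put $m=j-k$. The Gaussian vector $(g_i-\bar g_j)_{k<i\le j}\in\mathbb R^m$ has covariance $I-\mathbf 1\mathbf 1^{\mathsf T}/j$. This matrix has determinant $k/j$ and inverse $I+\mathbf 1\mathbf 1^{\mathsf T}/k$. Therefore
$$\beta_{k,j}=\sqrt{j/k}\int_{(0,\infty)^m}(2\pi)^{-m/2}e^{-|v|^2/2-(\sum v_i)^2/(2k)}\,dv=\sqrt{j/k}\;2^{-m}\,\mathbb E\,e^{-V^2/(2k)},$$
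where $V$ is a sum of $m$ independent copies of $Y$. For every real $s$ we have $-V^2/(2k)\le ks^2/2+sV$, so
$$\beta_{k,j}\le\sqrt{j/k}\;2^{-m}\exp\{ks^2/2+m\Lambda(s)\}.$$

Choose $s$ to minimize the exponent; a minimizer exists because $\Lambda(s)\ge\mu s$. Put $y=\Lambda'(s)>0$ and $c=m/k$. Stationarity gives $s=-cy$, and convexity of $\Lambda$ gives $\Lambda(s)=sy-\Lambda^*(y)$. Hence
$$ks^2/2+m\Lambda(s)=-m\big(cy^2/2+\Lambda^*(y)\big)\le-m\,\Xi(c).$$
Finally, $m\,[\log2+\Xi(c)]=n\Psi_{int}(j/n;k/n)$. $\square$

### 3.3 Combining the Exponents

Definition 1 leaves out the endpoint $\nu=1$. The next lemma shows that the inequality extends to it.

**Lemma 3.3** *The function $\Psi_{net}$ is continuous on $\{0<\alpha\le\nu\le1\}$. If $0<\alpha<1$ and $(1+\alpha)/2\le\nu<1$, then $\Psi_{net}(1;\alpha)\le\Psi_{net}(\nu;\alpha)$.*

*Proof.* Since $\Lambda^*\ge0=\Lambda^*(\mu)$, the infimum defining $\Xi$ may be restricted to $y\le\mu$. So $\Xi$ is nonnegative, nondecreasing and Lipschitz. Consequently $\Psi_{int}$ is continuous, and nondecreasing in $\nu$.

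Next,
$$\nu x_\nu^2/2\le\Psi_{ext}(\nu)\le\psi_\nu(0)=(1-\nu)\log2.$$
Thus, locally in $\nu$, $\Psi_{ext}$ is the minimum of a jointly continuous function over a fixed compact interval, and so it is continuous. The function $\Psi_{com}$ is plainly continuous.

For $\nu$ in the stated range, $1-\alpha\ge2(1-\nu)$. As $\Psi_{ext}(1)=0$,
$$\begin{aligned}\Psi_{com}(\nu;\alpha)-\Psi_{com}(1;\alpha)&=(\nu-\alpha)\log\frac{1-\alpha}{\nu-\alpha}+(1-\nu)\log\frac{1-\alpha}{1-\nu}\\&\ge(1-\nu)\log2\ \ge\ \Psi_{ext}(\nu)-\Psi_{ext}(1).\end{aligned}$$
Combine this with $\Psi_{int}(\nu;\alpha)\le\Psi_{int}(1;\alpha)$. $\square$

The proofs of Theorems 1 and 2 are now complete.

### 3.4 Positivity of $\rho_N$

For completeness we check that Theorem 1 is never vacuous.

**Lemma 3.4** *For $\delta\in(0,1)$, $\ \rho_N(\delta)>0$.*

*Proof.* The density of $Y$ is at most $1$, so $\Lambda(-1/y)\le\log y$ and $\Lambda^*(y)\ge-1-\log y$. Minimizing over $y$ gives $\Xi(c)\ge(\log c-1)/2$ for $c>0$. Hence, uniformly in $\nu\in[\delta,1]$,
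$$\Psi_{int}(\nu;\rho\delta)\ge\delta(1-\rho)\,\Xi\Big(\frac{1-\rho}\rho\Big)\to\infty\qquad\text{as }\rho\to0.$$
Since $\Psi_{com}\le\log3$ and $\Psi_{ext}\ge0$, every sufficiently small $\rho>0$ satisfies the condition in Definition 1. $\square$

## 4 Weak Neighborliness

**Definition 2** ([7, Definition 2]) For $\delta\in(0,1)$, $\rho_{VS}(\delta)$ is the supremum of those $\rho\in(0,1]$ for which $\Psi_{net}(\nu;\rho\delta)<H(\rho\delta)$ at every $\nu\in[\delta,1)$.

*Proof of Theorem 3.* Choose $\rho_1\in(\rho,1]$ satisfying this condition, and set $\alpha=\rho_1\delta$ and $k=\lfloor\rho_1d\rfloor$. By Lemma 3.3 the condition holds at $\nu=1$ as well. The points $(j/n,k/n)$ with $d+2\le j\le n$ lie within $o(1)$ of the segment $[\delta,1]\times\{\alpha\}$. By continuity there is $\varepsilon>0$ such that $\Psi_{net}\le H(\alpha)-\varepsilon$ at all these points once $n$ is large.

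Since $\binom nk=e^{nH(\alpha)+o(n)}$, inequality (2.5) gives $\Delta(k,d,n)/\binom nk\to0$. So a given $k$-element set spans a simplicial face with probability tending to one. For large $n$ we have $\ell+1\le k$, and the same then holds for a given $(\ell+1)$-element set. Thus $\mathbb Ef_\ell(AT)/f_\ell(T)\to1$. By (1.1) the variable $1-f_\ell(AT)/f_\ell(T)$ is nonnegative, and Markov's inequality shows that it tends to zero in probability. $\square$
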